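# One Eigenvalue Too Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least eigenvalues estimator for dyadic regression discards one eigenvalue of the residual matrix per interaction between individual effects. We ask what happens when it discards too many and some regressors have finite rank, as the intercept does. A spare eigenvalue can absorb such a regressor, so its coefficient is usually regarded as unidentified. We show that the noise adds an implicit rank penalty to the objective function, and that this penalty competes with the fit of the empty diagonal. A sharp threshold results. With an exogenous effect $U_i$ and noise variance $\sigma^2$, the global minimizer is asymptotically equivalent to the correctly specified, $N$-consistent estimator if $2\sigma^2>E(U_1^2)^2$. It is inconsistent if $2\sigma^2<E(U_1^2)^2$. Below the threshold, the slope on an additive regressor has rate $\sqrt N$ and a non-normal limit, and the slope on a same-group dummy is right with limiting probability one half. Filling in the regressors' diagonals removes the threshold, for regressors of any rank and without exogeneity.

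## Introduction

Regressions on network data often contain unobserved individual effects that interact. Sbai Sassi (2023) observes that an interaction $U_iU_j$ appears as one outlying eigenvalue of the $N\times N$ residual matrix. His *least eigenvalues* estimator drops that eigenvalue from the least squares objective, and converges at rate $N$ where OLS converges at rate $\sqrt N$. It is the dyadic counterpart of the panel estimator of Bai (2009); see Sbai Sassi (2024). For richer interactions he suggests dropping more eigenvalues. The right number is rarely known, so a user will sometimes drop too many.

What is known about this depends on the regressors. For panels with high-rank regressors and normal errors, Moon and Weidner (2015) prove that spare factors do not change the limit distribution. They exclude low-rank regressors, which Bai (2009) and Moon and Weidner (2017) treat with a known number of factors. Liao et al. (2026) study spare principal components in factor models. When a regressor has low rank and the number of factors is unknown, Moon and Weidner (2026, Example 1) point out that any value of its coefficient can be offset by one more factor. They conclude that a further assumption or a regularization device is needed, and they use the nuclear norm.

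In dyadic data the low-rank case is the ordinary one. The intercept, $Z_i+Z_j$, $Z_iZ_j$ and same-group dummies all have finite rank. So does every regressor in the simulations of Sbai Sassi (2023).

This paper determines what the unpenalized estimator does in that case. First, we show that least squares regularizes itself. A spare eigenvalue removes $4\sigma^2N$ from the sum of squared noise when it sits at the edge of the semicircle, but only $2\sigma^2N$ when it is occupied by a regressor. Second, we show that the convention of setting the diagonal to zero works against this penalty, and we find the exact noise level at which the two balance. Third, we describe two ways in which slopes fail below that level. Fourth, we give a correction that yields rate $N$ at every positive noise level, given only an upper bound on the number of interactions. It needs no tuning parameter and no exogeneity of the individual effects. It also dispenses with the nuclear norm separation condition of Moon and Weidner (2026, Proposition 1), which for an intercept fails when $E(U_1)^2>\operatorname{Var}(U_1)$.

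Section 1 describes the objective function and Section 2 its minimizers. Section 3 gives the correction and treats inference. Section 4 applies the results to the designs of Sbai Sassi (2023), and Section 5 lists what remains open. Proofs are in Section 6.

## 1. The over-corrected objective function

For $i\neq j$, let
$$Y_{ij}=X_{ij}'\mu_0+U_i'\Lambda U_j+V_{ij},\qquad X_{ij}=\phi(Z_i,Z_j,\omega_{ij})\in\mathbb R^L,\tag{1}$$
where $\phi$ is symmetric in its first two arguments. We assume the following throughout.

- The pairs $(Z_i,U_i)$ are i.i.d., with $U_i\in\mathbb R^r$ and $r\ge0$. The $\omega_{ij}=\omega_{ji}$ are i.i.d. The $V_{ij}=V_{ji}$ are i.i.d. with mean zero and variance $\sigma^2>0$. The three families are independent.
- The symmetric matrices $\Lambda$, $E(X_{12}X_{12}')$ and $E\operatorname{Var}(U_1\mid Z_1)$ are invertible.
- $X_{12}$, $U_1$ and $V_{12}$ have finite moments of all orders.

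The condition on $\operatorname{Var}(U_1\mid Z_1)$ allows endogenous effects. It says only that no linear combination of them is a function of $Z_i$. This singles out, among observationally equivalent versions of (1), the one with the fewest interactions. Model (3) of Sbai Sassi (2023) is the case $r=1$, $\Lambda=\delta=\pm1$, with $U_i$ independent of $Z_i$.

We set $Y_{ii}=V_{ii}=0$ and $X_{ii}=\chi(Z_i)$, where $\chi(Z_1)$ has all moments. Sbai Sassi takes $\chi=0$, which we call the *zero diagonal*. Write $\Delta=\mu_0-\mu$, $\mu\cdot X=\sum_l\mu_lX_l$ and $M(\Delta)=Y-\mu\cdot X$. Let $s_1\ge s_2\ge\cdots$ denote singular values. For a fixed $R\ge r$, the estimator $\hat\mu_R=\mu_0-\hat\Delta$ is any minimizer over $\mathbb R^L$ of
$$Q_R(\Delta)=\sum_{k>R}s_k(M(\Delta))^2.\tag{2}$$
The original estimator has $R=r=1$.

Let $\mathcal L$ be the subspace of those $\Delta$ for which $\Delta'X_{12}$ is a finite sum of products of a function of $Z_1$ and a function of $Z_2$. There is a vector of functions $f$, with $E f(Z_1)f(Z_1)'=I$, and an injective linear map $\Gamma$ into the symmetric matrices, such that
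$$\Delta'X_{ij}=f(Z_i)'\Gamma(\Delta)f(Z_j)\qquad(\Delta\in\mathcal L,\ i\ne j).$$
The components of $f$ can be taken to be combinations of eigenfunctions of these kernels, so they have all moments. For general $\Delta$, write the orthogonal decomposition $\Delta=\Delta_{\mathcal L}+\Delta_\perp$ and set $\Gamma(\Delta)=\Gamma(\Delta_{\mathcal L})$. Put
$$\operatorname{rk}\Delta=\operatorname{rank}\Gamma(\Delta),\qquad x_\Delta(z)=f(z)'\Gamma(\Delta)f(z),\qquad g_i=U_i'\Lambda U_i .$$
The residual matrix then splits as
$$M(\Delta)=V+F(\Delta)+S(\Delta)+D(\Delta).\tag{3}$$
Here $F_{ij}=U_i'\Lambda U_j+f(Z_i)'\Gamma(\Delta)f(Z_j)$ for all $i,j$, the matrix $S$ is the off-diagonal part of $\Delta_\perp\cdot X$, and $D$ is diagonal with entries
$$d_i(\Delta)=-g_i-x_\Delta(Z_i)-\chi(Z_i)'(\mu_0-\Delta).$$

To see the mechanism, take an intercept alone, $r=0$ and $R=1$, and ignore the diagonal. Then $M=V+\Delta\iota\iota'$, where $\iota$ is the vector of ones. Let $\theta=\sqrt N|\Delta|/\sigma$. The sum of all squared eigenvalues exceeds that of $V$ by about $N\sigma^2\theta^2$. The discarded squared eigenvalue is about $4N\sigma^2$ for $\theta\le1$, and about $N\sigma^2(\theta+1/\theta)^2$ for $\theta>1$. This is the transition of Baik, Ben Arous and Péché (2005); for Wigner matrices see Füredi and Komlós (1981) and Capitaine, Donati-Martin and Féral (2009). The objective therefore rises by about $N\sigma^2p(\theta)$, where
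$$p(\theta)=\begin{cases}\theta^2,&0\le\theta\le1,\\ 2-\theta^{-2},&\theta\ge1.\end{cases}$$
It is flat far from the truth, as the identification argument suggests. At the truth it has a well of width $N^{-1/2}$ and depth $2\sigma^2N$.

The first result makes this rigorous, uniformly in $\Delta$ and for all regressors. Define
$$J_N(\Delta)=\frac{Q_R(\Delta)-\|V\|_F^2}{N}+4R\sigma^2,\qquad \Phi(B)=\sum_{k\le R}p(s_k(B))+\sum_{k>R}s_k(B)^2,$$
$$B(\Delta)=\frac{F(\Delta)+S(\Delta)}{\sigma\sqrt N},\qquad \rho(\Delta)=\sqrt N|\Delta_\perp|+\big(E\,d_1(\Delta)^2\big)^{1/2}.$$
We write "wpa1" for "with probability approaching one", and $c,C$ for positive constants.

**Proposition 1.** *(i) Wpa1, $J_N(\Delta)\ge c\rho(\Delta)^2-C$ for all $\Delta\in\mathbb R^L$.*

*(ii) For each $\rho_0$ there is a $C$ such that wpa1, for all $\Delta$ with $\rho(\Delta)\le\rho_0$,*
$$\Big|J_N(\Delta)-\frac1N\sum_i d_i(\Delta)^2-\sigma^2\Phi(B(\Delta))\Big|\le CN^{-1/60}\big(1+\Phi(B(\Delta))\big).$$

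*Proof.* See Section 6.3.

## 2. The estimator's asymptotic behavior

Each diverging singular value among the first $R$ contributes $p(\infty)=2$ to $\Phi$. The limit of the objective is therefore rank-penalized:
$$J(\Delta)=\begin{cases}2\sigma^2(r+\operatorname{rk}\Delta)+E\,d_1(\Delta)^2,&\Delta\in\mathcal L\text{ and }r+\operatorname{rk}\Delta\le R,\\ +\infty,&\text{otherwise.}\end{cases}\tag{4}$$

**Corollary 1.** *For each nonempty compact set $\mathcal K$, $\min_{\mathcal K}J_N\to_p\min_{\mathcal K}J$. If the limit is finite, the distance from any minimizer of $J_N$ on $\mathcal K$ to $\arg\min_{\mathcal K}J$ tends to zero in probability.*

*Proof.* See Section 6.4.

Next we describe the bottom of the well at $\mu_0$. Let $\Sigma_U=E(U_1U_1')$, $\alpha_l(z)=E(U_2X_{12,l}\mid Z_1=z)$ and $A_l=E(U_1X_{12,l}U_2')$. The regressors purged of the individual effects are
$$\dot X_{ij,l}=X_{ij,l}-U_i'\Sigma_U^{-1}\alpha_l(Z_j)-\alpha_l(Z_i)'\Sigma_U^{-1}U_j+U_i'\Sigma_U^{-1}A_l\Sigma_U^{-1}U_j .$$
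Set $\Omega=E(\dot X_{12}\dot X_{12}')$ and $b=E(\dot X_{11}d_1(0))$.

**Proposition 2.** *The matrix $\Omega$ is invertible. For sufficiently small $\epsilon_0>0$, let $\tilde\mu_R$ minimize (2) over $|\mu-\mu_0|\le\epsilon_0$. Then*
$$N(\tilde\mu_R-\tilde\mu_r)\to_p0,\qquad N(\tilde\mu_R-\mu_0)\to_d\mathcal N(\Omega^{-1}b,\ 2\sigma^2\Omega^{-1}).\tag{5}$$

*Proof.* See Section 6.5.

For $R=r$ this law has the form familiar from Bai (2009). The new part is that it persists for $R>r$ with regressors of finite rank. With a zero diagonal and centered exogenous effects, $b=0$ and $\Omega=E(X_{12}X_{12}')$, as in Proposition 2 of Sbai Sassi (2023). For $E(U_1)\ne0$ our constants differ from those printed in his Corollary 3. We use no result from that paper.

The main result says when this well is the global minimum. Let $m=E(g_1)$, which equals $\delta E(U_1^2)$ in Sbai Sassi's model.

**Proposition 3.** *Suppose the diagonal is zero, the first regressor is the constant 1, $U_1$ is independent of $Z_1$, and $R>r$. Then $\hat\mu_R$ exists wpa1.*

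*(i) If $2\sigma^2>m^2$, then $\hat\mu_R$ satisfies (5).*

*(ii) If $2\sigma^2<m^2$, then $\hat\mu_R$ is inconsistent. The distance from $\hat\mu_R-\mu_0$ to*
$$\mathcal S=\{v:\ v'X_{12}=m\,\vartheta(Z_1)\vartheta(Z_2)\text{ a.s. for some function }\vartheta\text{ with values }\pm1\}$$
*tends to zero in probability.*

*Proof.* See Section 6.4.

The set $\mathcal S$ always contains $(m,0,\dots,0)'$. The threshold does not depend on the other regressors, on the number of spare eigenvalues, or on the shape of the noise distribution. The reason is that shifting the intercept by $m$ centers the diagonal errors $d_i$. This saves $m^2N$, and it costs $2\sigma^2N$ because it occupies a spare eigenvalue.

When $r=0$ we have $m=0$. So the original estimator, with $R=1$, has the same limit law as OLS when there are no individual effects.

### Below the threshold

The failure is not confined to the intercept. In the next two results $r=1$, $\Lambda=\delta=\pm1$ and $R=2$, the conditions of Proposition 3(ii) hold, and $\hat\mu=\hat\mu_R$.

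**Proposition 4.** *Let $X_{ij}=(1,Z_i+Z_j)'$, with $Z_i$ real and $\sigma_Z^2=\operatorname{Var}(Z_1)$. The estimated slope satisfies*
$$\sigma_Z\sqrt N\,(\hat\mu-\mu_0)_2\ \to_d\ h^*=\arg\min_{h\in\mathbb R}\Big\{\Big(\frac{h^2}{m}-\xi\Big)^2+(2h-\zeta)^2\Big\},$$
*where $\xi$ and $\zeta$ are independent centered normal variables with*
$$\operatorname{Var}\xi=2\sigma^2,\qquad \operatorname{Var}\zeta=\operatorname{Var}(U_1^2)+\frac{\sigma^4}{E(U_1^2)\operatorname{Var}(U_1)}.$$
*The variable $h^*$ is almost surely unique and nonzero, and it is not normal.*

**Proposition 5.** *Let $X_{ij}=(1,Z_iZ_j)'$ with $Z_i\in\{-1,1\}$. Then $\hat\mu-\mu_0$ converges in distribution to the uniform law on the two points $(m,0)'$ and $(0,m)'$.*

*Proofs.* See Section 6.6.

In Proposition 4, one spare eigenvalue lowers the slope's rate from $N$ to $\sqrt N$. The limit comes from projecting a normal vector on a parabola. In Proposition 5 the regressor is equivalent to the same-group dummy $(1+Z_iZ_j)/2$. That dummy's coefficient is off by $2m$ in half of all large samples, although the individual effects are exogenous.

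## 3. Diagonal correction and inference

The threshold arises because $d_i(\Delta)$ varies along $\mathcal L$. Call $\chi$ *compatible* if $\Delta'\chi=x_\Delta$ for all $\Delta\in\mathcal L$. This amounts to evaluating the finite-rank regressors at $i=j$ as well. One uses $1$ for the intercept or a same-group dummy, $2Z_i$ for $Z_i+Z_j$, and $Z_i^2$ for $Z_iZ_j$. The diagonal of $Y$ stays zero.

**Proposition 6.** *If $\chi$ is compatible, then for every $\sigma>0$ and every fixed $R\ge r$ the global minimizer $\hat\mu_R$ exists wpa1 and satisfies (5). If $R=r$, the same holds for every $\chi$.*

*Proof.* See Section 6.4.

Independence of $U_i$ and $Z_i$ is not assumed here. Inference does not require knowing $r$ either. Let $\hat M=M(\hat\Delta)$. Let $\hat\Pi$ project on the eigenvectors of $\hat M$ whose eigenvalues have modulus at most $N^{3/4}$, and put $\hat X_l=\hat\Pi X_l\hat\Pi$. Define
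$$\hat\Omega_{kl}=\frac{\operatorname{tr}(\hat X_k\hat X_l)}{N^2},\qquad \hat b_l=\frac1N\sum_i(\hat X_l)_{ii}(\hat\Pi\hat M\hat\Pi)_{ii},\qquad \hat\sigma^2=\frac{Q_R(\hat\Delta)}{N^2}.$$

**Corollary 2.** *Under the conditions of Proposition 3(i) or Proposition 6, $\hat\Omega$, $\hat b$ and $\hat\sigma^2$ are consistent. Hence*
$$N\big(\hat\mu_R-N^{-1}\hat\Omega^{-1}\hat b-\mu_0\big)\to_d\mathcal N(0,2\sigma^2\Omega^{-1}).$$

*Proof.* See Section 6.7.

## 4. The four simulation designs

Sbai Sassi (2023) simulates four designs with $R=1$. Each has an intercept, uniform $Z_i$, $\sigma^2=1$ and $U_i=\gamma+A_i$, where $A_i$ is centered with unit variance. Thus $m=1+\gamma^2$, and the designs lie on both sides of the threshold. The propositions give the following limits for $R=2$ and a zero diagonal.

| Design | Regressor | $\gamma$ | $2\sigma^2-m^2$ | Behavior with $R=2$ |
|---|---|---|---|---|
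| 1 | $Z_i+Z_j$ | 0 | $1$ | equivalent to $R=1$ |
| 2 | $Z_iZ_j$ | 0 | $1$ | equivalent to $R=1$ |
| 3 | $Z_i+Z_j$ | 1 | $-2$ | intercept off by 2; slope has rate $\sqrt N$ |
| 4 | $Z_iZ_j$ | 1 | $-2$ | intercept off by 2; slope consistent |

In Design 3, adding independent centered normal noise of variance greater than one to the outcomes raises the slope's rate from $\sqrt N$ back to $N$. With a compatible diagonal, all four designs have rate $N$ for every fixed $R\ge1$.

## 5. Extensions

We have not determined which well wins when $2\sigma^2=m^2$. The proofs keep $R$ fixed and use identically distributed noise. Under heteroskedasticity the gain at the spectral edge and the gain along a regressor would both change, so we expect a different threshold. The penalty $p$ does not come from the diagonal, which suggests an analogue of Proposition 6 for low-rank treatment indicators in panels. We do not prove that here.

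## 6. Proofs and intermediary results

The *design* is the collection of all $Z_i$, $U_i$ and $\omega_{ij}$. We write $\|\cdot\|$ for the operator norm and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The notation $y\prec a$ means that $P(|y|>N^\epsilon a)\le N^{-k}$ for all $\epsilon,k>0$ and large $N$, uniformly in any indices. In Sections 6.3 and 6.5 we rescale so that $\sigma=1$.

### 6.1 On the noise matrix

Let $W$ be $V/(\sigma\sqrt N)$ with its diagonal replaced by independent copies of an off-diagonal entry. Then $\|W-V/(\sigma\sqrt N)\|\prec N^{-1/2}$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues and $w_i$ orthonormal eigenvectors. We choose the eigenbasis so that its law is invariant under permutations of the coordinates. To do so, permute $W$ at random, apply a fixed selection rule, and permute back.

Let $\psi(z)=(z-\sqrt{z^2-4})/2$, so that $\psi+1/\psi=z$ and $\psi(z)\sim1/z$ at infinity. We use the following from Bloemendal et al. (2014, equation (2.33) and Theorems 2.12, 2.15 and 2.16). They hold for unit vectors $u,v$ independent of $W$.

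- **(W1)** $\lambda_i-\gamma_i\prec N^{-2/3}$, where $\gamma_i$ has semicircle mass $i/N$ to its right.
- **(W2)** $u'w_i\prec N^{-1/2}$.
- **(W3)** $u'(z-W)^{-1}v-\psi(z)u'v\prec(N\operatorname{dist}(z,[-2,2]))^{-1/2}$, simultaneously for all $|z|\le5$ at distance at least $N^{-1/2}$ from $[-2,2]$.

In particular $\|V\|\le C\sqrt N$ wpa1.

**Lemma 1.** *Let the unit vectors $u,v$ and the matrix $A$ be functions of the design.*

*(a) $u'Vv=O_p(1)$, $\ u'V^2v=N\sigma^2u'v+O_p(\sqrt N)$, $\ u'VAVv=O_p(\sqrt N\|A\|_F)$ and $u'V^3v\prec N$.*

*(b) $w_i'X_lw_j\prec1$.*

*(c) Suppose $u'v=0$ and all entries of $u,v$ are $\prec N^{-1/2}$. Given the design, $(v'Vv,\ u'V^2v/\sqrt N)$ converges in law to independent centered normals with variances $2\sigma^2$ and $\sigma^4$.*

Part (b) is an eigenstate thermalization bound in the sense of Cipolloni, Erdős and Schröder (2021). Exchangeability gives a short proof in our setting.

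*Proof.* (a) The linear map $(V_{ij})_{i<j}\mapsto Vv$ has norm at most $\sqrt2$, which gives the first claim. It also shows that $u'VAVv$ is a quadratic form in independent variables whose coefficient matrix has rank at most $N$ and Frobenius norm at most $2\|A\|_F$. Its conditional mean is therefore $O(\sqrt N\|A\|_F)$ and its conditional variance is $O(\|A\|_F^2)$. For $A=I$ the mean is $(N-1)\sigma^2u'v$. For the last claim, integrate (W3) against $z^3$ on $|z|=4$; the semicircle has third moment zero.

(b) It suffices to bound $\sum_{a,a'}X_{\pi(a)\pi(a'),l}\,w_i(a)w_j(a')$ for an independent uniform permutation $\pi$. Expand its $2k$-th moment with respect to $\pi$, and group the index tuples by their pattern of coincidences. Each pattern contributes a coefficient bounded by $\max|X_{aa',l}|^{2k}\prec1$, times a sum of products of eigenvector entries.

By inclusion–exclusion, that sum is a bounded linear combination of unrestricted sums, which factor over the blocks of a partition. A singleton block gives $\iota'w_i$ or $\iota'w_j$, which is $\prec1$ by (W2). A larger block gives at most one in modulus. All moments are thus $\prec1$, and Markov's inequality applies.

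(c) The terms of $u'V^2v$ that contain a square sum to $\sum_iu_iv_i\sum_{j\ne i}(V_{ij}^2-\sigma^2)$, which has conditional variance $\prec1$. Without them, any linear combination of the two statistics is a multilinear polynomial of degree two with bounded variance. The squared coefficients of the monomials containing any given variable sum to $\prec N^{-2}$.

The invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1) states that, when these sums vanish uniformly and third moments are bounded, the limit law is the same as with normal variables. So we may take $V$ normal. Adding an independent $\mathcal N(0,2\sigma^2)$ diagonal changes both statistics by $o_p(1)$ and makes $V$ orthogonally invariant. The pair then has the law of $(V_{22},N^{-1/2}\sum_jV_{1j}V_{2j})$. ∎

### 6.2 On the regressors and the small eigenvalues

**Lemma 2.** *For each $K$ there is a $c>0$ such that wpa1,*
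$$\sum_{i\ne j}(\Delta'X_{ij}-A_{ij})^2\ge cN^2|\Delta|^2$$
*for all $\Delta\perp\mathcal L$ and all $A$ of rank at most $K$.*

*Proof.* For $\Delta\ne0$, let $\mathbf X_k$ be the $k\times k$ matrix $(\Delta'X_{ij})$ with rows and columns indexed by disjoint sets of nodes. Suppose $\mathbf X_{K+1}$ is almost surely singular. Then for some $k\ge1$, $\mathbf X_k$ is invertible with positive probability while $\mathbf X_{k+1}$ is almost surely singular.

Border $\mathbf X_k$ by a row $a_1'$ for a new node 1 and a column $a_2$ for a new node 2. When $\mathbf X_k$ is invertible, $\Delta'X_{12}=a_1'\mathbf X_k^{-1}a_2$ almost surely. Fix a typical value of the data of the $2k$ old nodes in this event, and integrate out the variables $\omega$ that enter $a_1$ and $a_2$. This gives $\Delta'X_{12}=\bar a_1(Z_1)'\mathbf X_k^{-1}\bar a_2(Z_2)$, so $\Delta\in\mathcal L$.

Hence $E\,s_{K+1}(\mathbf X_{K+1})^2$ is positive and continuous on the unit sphere of $\mathcal L^\perp$. Split the nodes into groups of size $K+1$. The block of $A$ between any two groups is singular. That pair of groups therefore contributes at least the squared smallest singular value of the corresponding block of $\Delta\cdot X$. The average of these quantities converges to its mean by Chebyshev's inequality. The convergence is uniform on the sphere, because the average has an $O_p(1)$ Lipschitz constant. ∎

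The second moment matrix of $(U_1,f(Z_1))$ is invertible. So wpa1, for all $\Delta$ and $k$,
$$s_k(F(\Delta))\ge cN\,s_k\big(\operatorname{diag}(\Lambda,\Gamma(\Delta))\big),\qquad\|S(\Delta)\|_F\le CN|\Delta_\perp|.\tag{6}$$
The variables $d_1(\Delta)$ lie in a fixed finite-dimensional space. So, uniformly in $\Delta$,
$$\frac1N\sum_id_i^2=(1+o_p(1))E\,d_1^2,\qquad\max_id_i^2\prec E\,d_1^2,\qquad\langle V,S\rangle=O_p(N)|\Delta_\perp|.\tag{7}$$

The next lemma is the expansion of Kato (1980), in the form used by Moon and Weidner (2015, 2017).

**Lemma 3.** *Let $F$ be symmetric of fixed rank $k$, with pseudo-inverse $F^+$, and let $\Pi$ project on its kernel. Let $\mathcal V$ be symmetric. If $\|F^+\|\le C/N$ and $\|\mathcal V\|\le C\sqrt N$, then for large $N$*
$$\sum_{j>k}s_j(F+\mathcal V)^2=\|\Pi\mathcal V\Pi\|_F^2-2\operatorname{tr}(F^+\mathcal V\Pi\mathcal V\Pi\mathcal V)+\mathcal R,\qquad\mathcal R=O(1).$$
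*For two such pairs,*
$$\mathcal R-\mathcal R_0=O\big(N^{-1/2}\|\mathcal V-\mathcal V_0\|+N\|F^+-F_0^+\|+\|\Pi-\Pi_0\|\big).$$

*Proof.* The sum equals $(2\pi i)^{-1}\oint z^2\operatorname{tr}(z-F-\mathcal V)^{-1}dz$ over $|z|=N/(2C)$. Expand in $\mathcal V$ and integrate by parts. The term of order $n\ge1$ is $2/n$ times the residue at zero of $z\operatorname{tr}[(\mathcal V(z-F)^{-1})^n]$, where
$$(z-F)^{-1}=\Pi/z-\sum_{j\ge0}z^j(F^+)^{j+1}.$$
Orders zero and one vanish, and orders two and three are as displayed. Order $n\ge4$ consists of at most $4^n$ traces. Each has $n$ factors $\mathcal V$, $n-2$ factors $F^+$ and some factors $\Pi$, so it is bounded by $kC^{2n}N^{2-n/2}$. Summing gives the first bound. Replacing one factor at a time gives the second. ∎

### 6.3 Proof of Proposition 1

**Part (i).** Subtract from $M$ its best approximation of rank $R$, and write the result as $V+T$. Then $T=D+S+A$, where $A$ has rank at most $K=R+r+\dim f$.

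Lemma 2 gives $\|T\|_F\ge cN|\Delta_\perp|$, so $\|D+A\|_F\le C\|T\|_F$ by (6). By the Eckart–Young theorem and (7),
$$\|D+A\|_F^2\ge\sum_id_i^2-K\max_id_i^2\ge\tfrac12N\,E\,d_1^2.$$
Thus $\|T\|_F\ge c\sqrt N\rho$, and consequently $\|A\|_F\le C\|T\|_F$.

Now $\langle V,D\rangle=0$ and $|\langle V,A\rangle|\le\sqrt K\|V\|\|A\|_F$. With (7) this gives $|\langle V,T\rangle|\le C\sqrt N\|T\|_F$. Therefore
$$Q_R-\|V\|_F^2=\|T\|_F^2+2\langle V,T\rangle\ge\tfrac12\|T\|_F^2-CN\ge cN\rho^2-CN.$$

**Part (ii).** All bounds below hold wpa1, uniformly on $\{\rho\le\rho_0\}$. Put $\kappa=N^{-1/60}$ and $\tau=\kappa^3$.

*Step 1: a subspace that does not depend on $\Delta$.* Let $X_l^\circ$ be the off-diagonal part of $X_l$. Take the span of the sample vectors of the components of $U$ and $f(Z)$, together with all eigenvectors of the $X_l^\circ$ whose eigenvalues exceed $\tau N$ in modulus. Its dimension is $n\le C\tau^{-2}=CN^{1/10}$. Let $O$ be an orthonormal basis of it, and let $P=OO'$.

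We have $PFP=F$ and $\|X_l^\circ(I-P)\|\le\tau N$. So
$$T=B-PBP=(S-PSP)/\sqrt N$$
has norm at most $C\tau$. Write
$$H=M/\sqrt N=\hat W+PBP,\qquad\hat W=(V+D)/\sqrt N+T.$$
Then $\|\hat W-W\|\le C\tau$. In a basis that extends $O$, the matrices $H$ and $\hat W$ differ only in their upper left blocks. These are $A=O'BO+A_0$ and $A_0=O'(V+D)O/\sqrt N$ respectively. By (7) and the moment bounds on $V$, $\|A_0\|_F\prec nN^{-1/2}$.

*Step 2: the discarded eigenvalues.* Consider the curve $\operatorname{dist}(z,[-2,2])=\kappa$. On it, (W1), (W3) and the resolvent identity give
$$\|O'(z-\hat W)^{-1}O-\psi(z)I\|\le nN^{-2/5}+C\tau/\kappa^2\le C\kappa.$$
Let $\Sigma(z)=H_{12}(z-H_{22})^{-1}H_{21}$. The inverse of $O'(z-\hat W)^{-1}O$ is $z-A_0-\Sigma(z)$. Since $z-1/\psi=\psi$, we get $\|\Sigma(z)-\psi(z)I\|\le C\kappa$ on the curve.

The function $z(\Sigma(z)-\psi(z)I)$ is analytic outside the curve, including at infinity. By the maximum principle,
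$$\|\Sigma(z)-\psi(z)I\|\le C\kappa/|z|\quad\text{on and outside the curve.}\tag{8}$$

Define $\theta_*>1$ by $\theta_*+1/\theta_*=2+\kappa$. For $\theta\ge\theta_*$ and $z=\theta+1/\theta$, the block $H_{22}-z$ is negative definite. So $H-z$ has as many positive eigenvalues as its Schur complement $A+\Sigma(z)-z$. By (8), this complement is within $C\kappa/\theta$ of $A-\theta I$. The same argument applies at $-z$. Hence
$$\#\{k:s_k(A)>\theta+C\kappa/\theta\}\le\#\{k:s_k(H)>\theta+1/\theta\}\le\#\{k:s_k(A)>\theta-C\kappa/\theta\}.$$

Define $\theta_k\ge\theta_*$ by $\theta_k+1/\theta_k=\max(s_k(H),2+\kappa)$. Apply these inequalities at $\theta_k$, and just below it when $\theta_k>\theta_*$. They give $|\theta_k-\max(s_k(A),\theta_*)|\le C\kappa/\theta_k$. So the squares of these two numbers differ by $O(\kappa)$, however large they are.

For $k\le R$ we also have $s_k(H)\ge s_{R+n}(W)-C\tau\ge2-\kappa$, by (W1). The function $\theta^2+4-p(\theta)$ equals $4$ on $[0,1]$ and $(\theta+1/\theta)^2$ beyond, and it is 1-Lipschitz in $\theta^2$. Therefore
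$$s_k(H)^2=s_k(A)^2+4-p(s_k(A))+O(\kappa),\qquad k\le R.\tag{9}$$

*Step 3: assembling.* By (9),
$$Q_R/N+4R=\|H\|_F^2-\|A\|_F^2+\Phi(A)+O(\kappa).$$
Here $\|H\|_F^2-\|A\|_F^2=\|\hat W\|_F^2-\|A_0\|_F^2$, and
$$\|\hat W\|_F^2=\frac{\|V\|_F^2+\sum_id_i^2}{N}+\|T\|_F^2+\frac{2\langle V,S\rangle}N-\frac{2\langle A_0,O'SO\rangle}{\sqrt N}.$$
The last two terms are $O(\kappa)$. So
$$J_N=\frac1N\sum_id_i^2+\|T\|_F^2+\Phi(A)+O(\kappa).$$

The vector of singular values is 1-Lipschitz in the Frobenius norm, and $p$ is Lipschitz. Replacing $A$ by $O'BO$ therefore costs at most $C\kappa(1+\Phi(O'BO))$.

Finally let $B_1=O'B$. In operator norm, $B_1B_1'=(O'BO)^2+O(\tau^2)$ and $B_1'B_1=B^2+O(\tau^2)$. Weyl's inequality gives $s_k(B)^2=s_k(O'BO)^2+O(\tau^2)$. Since $\|B\|_F^2=\|O'BO\|_F^2+\|T\|_F^2$, it follows that $\Phi(B)=\Phi(O'BO)+\|T\|_F^2+O(\tau^2)$. ∎

### 6.4 Proof of Corollary 1 and Propositions 3 and 6

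Fix $t\in\mathbb R$, $\epsilon>0$ and $k\ge0$. Proposition 1, with (6) and (7), implies the following. Wpa1, uniformly over all $\Delta$ with $J_N(\Delta)\le t$, we have $|\Delta_\perp|\le C/\sqrt N$ and
$$s_k(\Gamma(\Delta))\ge\epsilon\ \Longrightarrow\ r+k\le R\ \text{ and }\ J_N(\Delta)\ge2\sigma^2(r+k)+E\,d_1(\Delta_{\mathcal L})^2-o_p(1).\tag{10}$$
Indeed, the premise makes $r+k$ singular values of $B(\Delta)$ diverge. For $k=0$ the conclusion holds with no premise.

*Corollary 1.* If $J(\Delta)<\infty$, then $B(\Delta)$ has exactly $r+\operatorname{rk}\Delta\le R$ nonzero singular values, and they diverge. So $J_N(\Delta)\to_pJ(\Delta)$, which gives the upper bound.

For the lower bound, take $t<\min_{\mathcal K}J$. Each $\Delta_0\in\mathcal K$ has a neighborhood on which $J_N>t$ wpa1. If $\Delta_0\notin\mathcal L$, this follows from the bound on $\Delta_\perp$. Otherwise use (10) with $k=\operatorname{rk}\Delta_0$. Finitely many such neighborhoods cover $\mathcal K$.

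For the last claim, apply the first to $\mathcal K$ minus an open neighborhood of the set of minimizers. The function $J$ is lower semicontinuous, so its minimum there is strictly larger.

*Proposition 3.* By independence, wherever $J$ is finite,
$$J(\Delta)=J_0+2\sigma^2\operatorname{rk}\Delta+E\big(m+x_\Delta(Z_1)\big)^2,\qquad J_0=2\sigma^2r+\operatorname{Var}(g_1).$$
So $J(0)=J_0+m^2$. For $\Delta\ne0$ we have $J(\Delta)\ge J_0+2\sigma^2$, with equality exactly when $\operatorname{rk}\Delta=1$ and $x_\Delta\equiv-m$. This says that $-\Delta\in\mathcal S$. The set of minimizers of $J$ is thus $\{0\}$ in case (i) and $-\mathcal S$ in case (ii).

It remains to exclude escape to infinity. Wpa1 the set $\{J_N\le J_0+3\sigma^2\}$ is nonempty. On it, (10) with $k=2$ gives $s_2(\Gamma(\Delta))<1$, and (10) with $k=0$ bounds $E\,x_\Delta(Z_1)=\operatorname{tr}\Gamma(\Delta)$. Hence $\Gamma(\Delta)$, and so $\Delta$, is bounded by a constant. A global minimizer exists by continuity, and Corollary 1 gives its limit. In case (i), Proposition 2 then applies.

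*Proposition 6.* For compatible $\chi$, $d_1(\Delta_{\mathcal L})=d_1(0)$. By (10) with $k=1$, the set $\{J_N\le J(0)+\sigma^2\}$ lies wpa1 in any given ball around zero. If $R=r$, the same holds for every $\chi$, because $r+1\le R$ is false. The set contains zero wpa1, so Proposition 2 applies. ∎

### 6.5 Proof of Proposition 2

*Invertibility of $\Omega$.* Suppose $\Delta'\dot X_{12}=0$. Conditioning on $(Z_1,Z_2,\omega_{12})$ shows that $\Delta\in\mathcal L$. Then $\Delta'\dot X_{12}=\dot f_1'\Gamma(\Delta)\dot f_2$, where $\dot f_i$ is the residual from the linear projection of $f(Z_i)$ on $U_i$. This residual has an invertible second moment matrix. So $\Gamma(\Delta)=0$ and $\Delta=0$.

*Step 1: a rate faster than $\sqrt N$.* Let $|\Delta|\le1$. Lemma 2 gives $\sum_{k>r}s_k(B)^2\ge cN|\Delta_\perp|^2$, and (6) gives $s_{r+1}(B)\ge\sqrt N(c|\Delta_{\mathcal L}|-C|\Delta_\perp|)$. Together these yield $\sum_{k>r}s_k(B)^2\ge cN|\Delta|^2$. Since $p(\theta)\ge\min(\theta^2,1)$, on $\{\rho\le\rho_0\}$ we have
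$$\Phi(B(\Delta))\ge2r-C/N+c\min(1,N|\Delta|^2),\qquad\Phi(B(0))\le2r.$$
By Proposition 1, $J_N(\Delta)\le J_N(0)$ then implies
$$c\min(1,N|\Delta|^2)\le C|\Delta|+CN^{-1/60}.$$
For small $\epsilon_0$, the local minimizer therefore lies wpa1 in the set
$$\sqrt N|\Delta|\le CN^{-1/120}.\tag{11}$$
All further bounds are uniform on this set.

*Step 2: the spare eigenvalues barely move.* This is a version of the eigenvalue sticking of Knowles and Yin (2013), with an error proportional to $|\Delta|$. Let $O$ now be an orthonormal basis of the range of $F(0)$. Write
$$H(\Delta)=M(\Delta)/\sqrt N=W+D_*+O\Theta O'+\Delta\cdot X/\sqrt N,$$
where $D_*$ is diagonal, $\|D_*\|\prec N^{-1/2}$ and $\|\Theta^{-1}\|\le CN^{-1/2}$.

Put $\eta=N^{-2/5}$ and $G=(2+\eta-W)^{-1}$. By (W1) and $2-\gamma_i\ge c(i/N)^{2/3}$,
$$G\ge I/5,\qquad\operatorname{tr}G\le CN,\qquad\operatorname{tr}G^2\le CN\eta^{-1/2}.$$
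Let $v$ be a unit eigenvector of $H(\Delta)$ with eigenvalue $\lambda\in[2-\eta,2+\eta]$. The eigenvalue equation reads
$$v=y+GOq,\qquad y=G(2+\eta-\lambda+D_*)v+G(\Delta\cdot X)v/\sqrt N,\qquad q=\Theta O'v.$$
We use the norm $|y|_1=\sum_i|w_i'y|$. The Cauchy–Schwarz inequality for the first term of $y$, and Lemma 1(b) for the second, give
$$|y|_1\prec\eta(\operatorname{tr}G^2)^{1/2}+N^{-1/2}|\Delta|\,|v|_1\operatorname{tr}G\prec\sqrt N\eta^{3/4}+\sqrt N|\Delta|\,|v|_1.$$

Multiplying the eigenvalue equation by $O'$ gives $(\Theta^{-1}-O'GO)q=O'y$. By (W2), $|q|\le10|O'y|\prec N^{-1/2}|y|_1$, and then
$$|GOq|_1\prec N^{-1/2}|q|\operatorname{tr}G\prec|y|_1.$$
Thus $|v|_1\prec\sqrt N\eta^{3/4}+\sqrt N|\Delta|\,|v|_1$. The last term can be absorbed, by (11). Using Lemma 1(b) again,
$$v'X_lv\prec|v|_1^2\prec N\eta^{3/2}=N^{2/5}.$$
The same bound holds for eigenvalues within $\eta$ of $-2$.

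For $r<k\le R$, interlacing and (W1) give $s_k(H(0))-2\prec N^{-1/2}$. By Rellich's theorem, $t\mapsto s_k(H(t\Delta))$ is piecewise analytic on $[0,1]$. Its derivative is $\pm v'(\Delta\cdot X)v/\sqrt N$ for a corresponding unit eigenvector $v$. While $s_k$ stays within $\eta$ of 2, this derivative is $\prec N^{-1/10}|\Delta|\le N^{-3/5}$. So $s_k$ never leaves that interval, and
$$s_k(M(\Delta))^2-s_k(M(0))^2\prec N^{9/10}|\Delta|.\tag{12}$$

*Step 3: the quadratic expansion.* Apply Lemma 3 to $Q_r$, with $F=F(0)$, $\mathcal V_0=V+D(0)$ and $\mathcal V=\mathcal V_0+\Delta\cdot X$. The remainder changes by $O(\sqrt N|\Delta|)=o(1)$.

In the cubic trace, the terms of degree two and three in $\Delta$ are $o(N^2|\Delta|^2)$ by norm bounds. The coefficient of $\Delta_l$ is
$$\operatorname{tr}(F^+\mathcal V_0\Pi X_l\Pi\mathcal V_0)+2\operatorname{tr}(F^+\mathcal V_0\Pi\mathcal V_0\Pi X_l).$$
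Its parts that contain $D(0)$ are $\prec\sqrt N$. The remaining parts are bounded by $C/N$ times the norms of $O'V\Pi X_l\Pi VO$ and $O'V\Pi V\Pi X_lO$. Both norms are $O_p(N^{3/2})$ by Lemma 1(a). For the second, use that the columns of $\Pi X_lO$ are orthogonal to $O$ and have length $O(N)$. So the coefficient is $o_p(N)$.

Together with (12), this gives
$$Q_R(\Delta)-Q_R(0)=2\langle\Pi(\Delta\cdot X)\Pi,\mathcal V_0\rangle+\|\Pi(\Delta\cdot X)\Pi\|_F^2+o_p(1+N^2|\Delta|^2).$$

The entries of $\Pi X_l\Pi$ are given by the formula for $\dot X_{ij,l}$, with sample averages in place of $\Sigma_U$, $\alpha_l$ and $A_l$. By Rosenthal's inequality they differ from $\dot X_{ij,l}$ by $\prec N^{-1/2}$. The quadratic term is therefore $N^2\Delta'(\Omega+o_p(1))\Delta$.

Let $\Psi_N$ have entries $N^{-1}\langle\Pi X_l\Pi,\mathcal V_0\rangle$. Its diagonal part tends to $b$. Its off-diagonal part tends to $\mathcal N(0,2\Omega)$, by Lyapunov's theorem given the design. Comparing the minimizer with $\Delta=0$ shows that it is $O_p(1/N)$. Comparing it with $-\Omega^{-1}\Psi_N/N$ then gives
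$$N(\tilde\mu_R-\mu_0)=\Omega^{-1}\Psi_N+o_p(1).$$
The leading term does not depend on $R$. ∎

### 6.6 Proof of Propositions 4 and 5

**Proposition 4.** Let $x_i=(Z_i-EZ_1)/\sigma_Z$ and write $\Delta'X_{ij}=a+\beta(x_i+x_j)$, so that $\beta=\sigma_Z\Delta_2$. In the basis $f=(1,x)'$ we have $\det\Gamma(\Delta)=-\beta^2$. So $\mathcal S$ is a single point, and $(\hat a,\hat\beta)\to_p(-m,0)$.

Compare the values of $J_N$ at $(\hat a,\hat\beta)$ and $(-m,0)$, using Proposition 1(ii). This gives $s_3(B(\hat\Delta))\to_p0$, and so $\sqrt N\hat\beta^2\to_p0$ by (6). We may therefore work on a set where $|a+m|+\sqrt N\beta^2\le\epsilon_N$, for some $\epsilon_N\to0$. Put
$$u=\sqrt N(a+m),\qquad h=\sqrt N\beta,\qquad t=-N\beta^2/a=(1+o(1))h^2/m.$$
Then $t=o(\sqrt N)$. With $y=\iota+(\beta/a)x$, we have $M=\tilde F+\mathcal V$, where
$$\tilde F=\delta UU'+ayy',\qquad\mathcal V=V+D+t\,xx'/N,\qquad d_i=-(g_i+a+2\beta x_i).$$
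We apply Lemma 3 with $k=2$, and compare each term with its value at $u=h=0$. Errors of size $o_p(1+u^2+h^4)$ will be called negligible. The change in $\mathcal R$ is negligible.

Let $e_1,e_2,e_3$ be the Gram–Schmidt orthonormalization of $U,\iota,x$. The projector $P=I-\Pi$ has range spanned by $e_1$ and $e_2\cos\varphi+e_3\sin\varphi$, where
$$\varphi=-(1+o_p(1))\frac{h}{\sqrt N\,m\nu},\qquad\nu^2=\frac{\operatorname{Var}(U_1)}{E(U_1^2)}.$$
Both $P$ and $N\tilde F^+$ are supported on the span of the $e_j$. Wpa1 their coordinates in this frame are bounded and Lipschitz in $(a,\beta)$.

*The cubic trace.* Its part free of $t$ is a polynomial in those coordinates and in $(a,\beta)$. By Lemma 1(a) and (7), the coefficients are $O_p(N^\epsilon)$ for every $\epsilon>0$. So this part changes by $O_p(N^{\epsilon-1/2})(|u|+|h|)$.

On the span of the $e_j$, the compression of $V+D$ is $O_p(1)$, and that of $(V+D)^2$ is $N\sigma^2I+O_p(\sqrt N)$. Since $P\Pi=0$, the terms linear in $t$ are $O_p(|t|/\sqrt N)$. The other terms are $O(t^2/\sqrt N+|t|^3/N)$. All these changes are negligible.

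*The quadratic term.* We have
$$\|\Pi\mathcal V\Pi\|_F^2=\|V\|_F^2+\sum_id_i^2-2\operatorname{tr}(PV^2)+\frac{2t}Nx'\Pi(V+D)\Pi x+\frac{t^2}{N^2}|\Pi x|^4+\Xi,\tag{13}$$
where
$$\Xi=\|P(V+D)P\|_F^2-2\operatorname{tr}[P(VD+DV+D^2)].$$
The term $\Xi$ is a polynomial in the same variables with $O_p(1)$ coefficients, so it changes by $o_p(1)$. Define
$$\zeta_1=\frac1{\sqrt N}\sum_i(g_i-m),\quad\zeta_2=\frac1{\sqrt N}\sum_i(g_i-m)x_i,\quad\zeta_3=\frac{e_2'V^2e_3}{\sqrt N},\quad\xi_N=e_3'Ve_3.$$
Up to negligible errors, the other terms of (13) change as follows.

- $\sum_id_i^2$ changes by $u^2+2u\zeta_1+4h^2+4h\zeta_2$.
- $-2\operatorname{tr}(PV^2)$ changes by $-2\sin(2\varphi)\,e_2'V^2e_3+O_p(\sqrt N\varphi^2)$, that is, by $4h\zeta_3/(m\nu)$.
- The two terms in $t$ give $2\xi_Nh^2/m+h^4/m^2$. Here we use that $\Pi x/\sqrt N=e_3+o_p(1)$ within the span of the $e_j$, and that $e_3'De_3\to_p0$ by independence of $U_1$ and $Z_1$.

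Put $\zeta_N=\zeta_2+\zeta_3/(m\nu)$. Up to a negligible error and a term free of $(u,h)$, the objective is
$$(u+\zeta_1)^2+(2h+\zeta_N)^2+(h^2/m+\xi_N)^2.\tag{14}$$
By Lemma 1(c) and the central limit theorem for $\zeta_2$, $(\xi_N,\zeta_N)\to_d(-\xi,\zeta)$.

The polynomial (14) is at least $c(u^2+h^4)-O_p(1)$, so the minimizer is tight. If $\zeta>0$, the criterion defining $h^*$ has only positive minimizers. Its derivative is $4h^3/m^2+(8-4\xi/m)h-4\zeta$, which has exactly one positive root by Descartes' rule. The case $\zeta<0$ is symmetric. So $h^*$ is almost surely unique and nonzero.

The argmin continuous mapping theorem now gives $\sigma_Z\sqrt N(\hat\mu-\mu_0)_2=-\hat h\to_dh^*$. Comparison with $h=0$ shows that $(h^*)^2\le2|m|(\xi^2+\zeta^2)^{1/2}$. Hence $P(|h^*|>s)\le Ce^{-cs^4}$, and $h^*$ is not normal.

**Proposition 5.** Here $\mathcal S$ consists of the two stated points. Let $y_1=\iota$ and $y_2=(Z_1,\dots,Z_N)'$. Consider the minimizer on a small ball around the point with $\Delta_j=-m$ and $\Delta_{3-j}=0$. By Corollary 1 it converges to that point. As above, $s_3(B)\to_p0$ there, so $t=N\Delta_{3-j}=o_p(\sqrt N)$.

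Apply Lemma 3 with
$$\tilde F=\delta UU'+\Delta_jy_jy_j',\qquad\mathcal V=V+D+t\,y_{3-j}y_{3-j}'/N,\qquad d_i=-(g_i+\Delta_1+\Delta_2).$$
The projector $P_j$ on the span of $U$ and $y_j$ does not depend on $\Delta$. By the bounds above, the cubic trace, $\mathcal R$, $\Xi$ and the term of (13) linear in $t$ are all $o_p(\sqrt N)$. The term in $t^2$ is nonnegative, and $\sum_id_i^2\ge\sum_i(g_i-m)^2-O_p(1)$. Evaluating at the center of the ball gives a matching upper bound. So the minimum over the ball is
$$\|V\|_F^2+\sum_i(g_i-m)^2-2\operatorname{tr}(P_jV^2)+o_p(\sqrt N).$$

Let $v_j$ be the normalized residual of $y_j$ on $U$. Then
$$\operatorname{tr}[(P_1-P_2)V^2]=(v_1-v_2)'V^2(v_1+v_2).$$
The vectors $v_1\pm v_2$ are orthogonal. Their lengths have positive limits, because $1$, $Z_1$ and $U_1$ are linearly independent. By Lemma 1(c), the difference of the two minima, divided by $\sqrt N$, tends to a nondegenerate centered normal. Each ball therefore contains the global minimizer with probability tending to one half. ∎

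### 6.7 Proof of Corollary 2

Since $J_N(\hat\Delta)=O_p(1)$, we have $\hat\sigma^2\to_p\sigma^2$.

Write $\hat M=F(0)+\mathcal V$, with $\|\mathcal V\|\le C\sqrt N$. By Weyl's inequality, $I-\hat\Pi$ has rank $r$ wpa1. By the Davis–Kahan theorem, its range has an orthonormal basis $\hat O$ with $\|\hat O-O\|_F\le C/\sqrt N$, where $O$ is as in Section 6.5. This gives $\hat\Omega\to_p\Omega$.

The rows of $O$ and $\hat O$ are $\prec N^{-1/2}$. Let $A$ be symmetric with entries of size $O_p(N^\epsilon)$, uniformly, for every $\epsilon>0$. Replacing $\hat O$ by $O$ one factor at a time shows that the diagonals of $\hat\Pi A\hat\Pi$ and $\Pi A\Pi$ differ by $o_p(\sqrt N)$ in Euclidean norm. Apply this to $X_l$ and to $\hat M$.

Finally, $\Pi\hat M\Pi=\Pi\mathcal V\Pi$. Its diagonal differs from that of $\mathcal V$ by $o_p(\sqrt N)$, because $\|\mathcal VO\|_F\le C\sqrt N$. Also $\mathcal V_{ii}=d_i(0)+\hat\Delta'\chi(Z_i)$. Hence
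$$\hat b_l=\frac1N\sum_i(\Pi X_l\Pi)_{ii}\,d_i(0)+o_p(1)\to_pb_l.\qquad∎$$
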